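# Ask and Explore: The Optimal Query–Regret Trade-off in Linearly Realizable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning can require exponentially many episodes when the only assumption is that the optimal action-value function is linear. Action queries to an expert are known to help, but the rate at which queries replace experience has remained open. We determine this rate for online learning with stochastic transitions and no resets. With $d$ features, horizon $H$, $T$ episodes and $K$ queries to an optimal expert, a polynomial-time algorithm has regret $\widetilde O(dH^2\sqrt{T/K})$ once $K$ exceeds a threshold of order $d^2H^2\log^3T$. A lower bound with two actions matches the dependence on $d$, $T$ and $K$ up to logarithms. At the threshold, the regret is $O(H\sqrt{T\log T})$, independently of the dimension. If only the final policy is scored, the optimal error is instead $1/(K\sqrt T)+1/T$, up to logarithms and polynomial factors in $d$ and $H$.

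## 1 Introduction

A learning agent can improve by acting and observing rewards, or by asking an expert what to do. Rewards are plentiful but noisy. Expert answers are reliable but scarce, and they do not say how much better one action is than another.

We study how the two sources combine when the optimal action-value function $Q^\star$ is linear in known features and nothing else is assumed. Rewards alone are then insufficient, since exponentially many samples may be needed [Weisz et al., 2021, 2022; Wang et al., 2021]. Amortila et al. [2022] asked how much expert input makes linearly realizable problems tractable, and showed that $\widetilde O(d)$ action queries can suffice. Their result for linear action values needs deterministic transitions and resets. Their lower bounds ask only whether the exploration budget is polynomial. This leaves the quantitative question open:

*With $T$ episodes and $K$ expert queries, how well can an online learner perform under linear realizability alone?*

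Two benchmarks suggest an answer. Learning from rewards gives regret of order $\sqrt T$ in tractable models such as linear bandits. Imitating the expert from $K$ randomly placed queries gives regret of order $T/K$. One might therefore expect the smaller of the two. The true rate is $\sqrt{T/K}$. At $K=\sqrt T$, both benchmarks equal $\sqrt T$, while the optimal regret is $T^{1/4}$.

**Contributions.**

- **Lower bounds.** Every learner has regret $\widetilde\Omega(d\sqrt{T/K})$ and final error $\widetilde\Omega(d^{3/2}/(K\sqrt T)+1/T)$ in the worst case, even with two actions (Theorem 4.1).
- **Optimal regret.** A second-order temporal-difference (TD) algorithm has regret $\widetilde O(dH^2\sqrt{T/K})$ (Theorem 6.1). It allows adversarial initial states. It needs no completeness, coverage or gap condition, and the bound does not involve the number of actions.
- **Optimal policy identification.** A second algorithm has error $\mathrm{poly}(d,H)\,\widetilde O(1/(K\sqrt T)+1/T)$ (Theorem 6.3). Thus about $\sqrt T$ queries give the same rate in $T$ as a query at every step.

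## 2 Related Work

**Linear realizability.** Polynomial guarantees without an expert are known under stronger conditions, including linear dynamics [Jin et al., 2020] and linear Bellman completeness [Zanette et al., 2020; Fan, 2026].

**Learning with expert queries.** The closest work is Amortila et al. [2022]. Their Delphi algorithm assumes that the expert's state-value function is linear and uses resets. It takes $\widetilde O(d)$ queries and $\widetilde O(d^2H^5|\mathcal A|/\epsilon^4)$ samples. It permits a suboptimal expert and needs fewer queries than our threshold, but it gives no regret bound or trade-off curve. Interactive imitation is studied by Ross et al. [2011], under value realizability by Viano et al. [2026], and with margin-dependent query bounds by Sekhari et al. [2023]. These methods do not learn from observed rewards.

**Best-action feedback.** When $H=1$ and the optimal action is revealed after every round, the problem becomes online inverse linear optimization, where regret $O(d\log T)$ is attainable [Gollapudi et al., 2021; Sakaue et al., 2025]. Our second algorithm uses an online Newton step as in Sakaue et al., with rescaled inputs. Russo et al. [2024] allow $K$ best-action queries in adversarial prediction with full feedback, where the rate is $\min\{\sqrt T,T/K\}$.

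**Techniques.** Our potential comes from the second-order perceptron and the online Newton step [Cesa-Bianchi et al., 2005; Hazan et al., 2007]. Moving toward a better action is the preference perceptron update [Shivaswamy and Joachims, 2015]. Our bound on TD cross terms is of the kind used by Tsitsiklis and Van Roy [1997]. Squared-norm bonuses with a $1+1/H$ dilation appear in Luo et al. [2021]. Estimating only the difference from a reference policy, with samples allocated by local variance, is used in tabular problems by Narang et al. [2024] and Zhang et al. [2026]. The new step is a cancellation between the TD update and the perceptron update, described in Section 4.

## 3 Setup

**Linearly realizable MDPs.** The state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, and the action set $\mathcal A$ is finite. An action in layer $h$ produces a random reward in $[0,1]$ and, if $h<H$, a random state in layer $h+1$. Values after layer $H$ are zero. The learner knows a feature map $\phi$ into $\mathbb R^d$ such that
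$$
Q^\star(s,a)=\langle\phi(s,a),\theta^\star\rangle,\qquad \|\phi(s,a)\|_2\le1,\qquad\|\theta^\star\|_2\le1
$$
for an unknown $\theta^\star$. In particular, $0\le V^\star\le1$. A norm bound $B\ge1$ reduces to this case by dividing the rewards by $B$. Layer-specific parameters reduce to it by concatenation. We write $\|x\|_P^2=x^\top Px$.

**The expert.** The expert is a fixed deterministic policy $\pi^\star$ that is greedy for $Q^\star$. Before acting at its current state $s$, the learner may query $\pi^\star(s)$. It has $T$ episodes and at most $K$ queries in total.

**Objectives.** Let $\rho(s,a)=V^\star(s)-Q^\star(s,a)$. The regret is
$$
\mathrm{Reg}=\sum_{t=1}^T\sum_h\rho(s_{t,h},a_{t,h}).
$$
Its expectation is the total reward lost relative to $\pi^\star$. For this objective, an adaptive adversary may choose each initial state, in any layer.

For policy identification, the initial states are i.i.d. in $\mathcal S_1$. The learner returns a policy $\widehat\pi$, which cannot call the expert. Its error is $\mathrm{Err}(\widehat\pi)=\mathbb E_{s_1}[V^\star(s_1)-V^{\widehat\pi}(s_1)]$.

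## 4 A Key Quantity: The Variance Imbalance

We first establish the target rates and then isolate the quantity that our algorithm controls.

**Information-theoretic lower bound.** In the hard instances, a risky action is slightly worse than a safe one except at a few hidden states. Queries rarely hit these states, and locating them from rewards requires many costly trials.

**Theorem 4.1 (Lower bounds).** *There are universal constants $c_0,C_0>0$ with the following property. Let $H\ge1$, $d\ge C_0\log(2K)$ and $d\le K\le T/d$, and put $\bar d=d/\log(2K)$. For every learner, each of the inequalities*
$$
\mathbb E\,\mathrm{Reg}\ge c_0\,\bar d\sqrt{\frac TK},
\qquad
\mathbb E\,\mathrm{Err}(\widehat\pi)\ge c_0\left(\frac{\bar d^{3/2}}{K\sqrt T}+\frac1T\right)
$$
*holds on some instance with two actions and i.i.d. initial states.*

**A squared bonus.** Given an estimate $c\in\mathbb R^d$ and a precision matrix $P\succ0$, define the width $\sigma(s,a)=\|\phi(s,a)\|_{P^{-1}}$. For $\lambda>0$, consider the action rule
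$$
a\in\arg\max_{a''\in\mathcal A}\ \bigl\{\langle\phi(s,a''),c\rangle+\lambda\,\sigma(s,a'')^2\bigr\}.\tag{1}
$$

**Lemma 4.2 (Variance imbalance).** *Let $a$ satisfy (1). Let $\theta\in\mathbb R^d$, let $a'$ maximize $\langle\phi(s,\cdot),\theta\rangle$, and put $z=\phi(s,a')-\phi(s,a)$. Then*
$$
\langle z,\theta-c\rangle\ge\langle z,\theta\rangle+\lambda\bigl(\sigma(s,a')^2-\sigma(s,a)^2\bigr),\tag{2}
$$
$$
\sigma(s,a')\le\sigma(s,a)+\|\theta-c\|_P/\lambda.\tag{3}
$$

**Interpretation.** Along an episode, let $\sigma_h$ and $\sigma_h^\star$ be the widths of the played action and the expert's action. The key quantity is the imbalance $\sum_h(\sigma_h^2-\sigma_h^{\star2})$.

A TD update that bootstraps from the expert's next action increases $\log\det P$, to first order, by at least a multiple of the imbalance. Realizability gives no control over its sign. However, by (2) with $\theta=\theta^\star$, moving $c$ toward the expert's actions makes progress at least proportional to the regret *minus* $\lambda$ times the imbalance. With step sizes in the right ratio, the imbalance cancels and the regret remains. Sampling the expert's answers at rate $K/T$ is affordable when $\lambda^2$ is of order $T/K$.

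## 5 Algorithm Overview

The pair $(c,P)$ is fixed during each episode and updated at its end. Appendix A gives the formulas.

**Acting and asking.** The learner follows (1) with $\lambda=\sqrt{T/K}$. It queries at a base rate of order $K/(TH)$ per step, plus a rate that grows with the squared widths of its last two actions. The second part accounts for only polylogarithmically many queries in $T$.

**Updating.** Every transition contributes a TD step with the usual greedy target. Each query contributes two importance-weighted terms. One corrects the preceding TD step for the difference between the greedy action and the expert's action. The other moves $c$ toward the expert's action. The step sizes increase slightly with the layer, so the cancellation also controls the total variance $\sum_h(\sigma_h^2+\sigma_h^{\star2})$.

**Returning a policy.** For identification, a separate student imitates the expert while keeping its parameter in the confidence ellipsoid of $(c,P)$. The ellipsoid limits the cost of each mistake, and the queries limit their frequency.

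## 6 Theoretical Guarantees

For $\delta\in(0,1)$, let
$$
L=\log(4T^2/\delta),\qquad K_0=\lceil10^8d^2H^2L^3\rceil.
$$
We have not optimized the numerical constants.

**Regret.**

**Theorem 6.1 (Regret with a query budget).** *Let $K_0\le K\le T$. Algorithm 1 makes at most $K$ queries and, with probability at least $1-\delta$, satisfies*
$$
\mathrm{Reg}=O\Bigl(dH^2L^2\sqrt{T/K}\Bigr).
$$
*In particular, $K=K_0$ gives $\mathrm{Reg}=O(H\sqrt{TL})$. If $H=1$, the condition $K\ge K_0$ can be weakened to $K\ge10^8L$.*

With $\delta=1/T$, the failure event adds at most $H$ to the expected regret. Theorem 4.1 then gives the following.

**Corollary 6.2 (Minimax regret).** *Let $\delta=1/T$, $d\ge C_0\log(2K)$ and $K_0\le K\le T/d$. The minimax expected regret is $d\sqrt{T/K}$, up to a factor $H^2\,\mathrm{polylog}(T)$.*

**Policy identification.** Dividing the regret bound by $T$ gives the rate $1/\sqrt{KT}$. A better dependence on $K$ is possible.

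**Theorem 6.3 (Final error).** *Let $\delta=1/T$ and $2K_0\le K\le T$. Algorithm 2 uses $T$ episodes and at most $K$ queries, and returns a policy with*
$$
\mathbb E\,\mathrm{Err}(\widehat\pi)=O\left(\frac{d^3H^{5/2}L^{7/2}}{K\sqrt T}+\frac{dHL}{T}\right).
$$

Both terms match Theorem 4.1 in $K$ and $T$, up to logarithms. Both algorithms use only maximization over actions, $d\times d$ linear algebra, and projections onto the intersection of at most two ellipsoids.

## 7 Summary

Under linear realizability, $K$ expert queries divide the $\sqrt T$ regret rate by $\sqrt K$. They divide the $1/\sqrt T$ identification rate by $K$, until it reaches $1/T$. Both exponents are optimal, as is the dependence of the regret on $d$.

We do not claim that the powers of $H$, the threshold $K_0$, or the powers of $d$ in Theorem 6.3 are optimal. The lower bounds require $d\gtrsim\log K$. The upper bounds require exact realizability and an optimal expert.

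## References

- P. Amortila, N. Jiang, D. Madeka, D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. NeurIPS, 2022.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.
- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
- S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- H. Luo, C.-Y. Wei, C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS, 2021.
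- A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- M. Russo et al. Online learning with sublinear best-action queries. NeurIPS, 2024.
- S. Sakaue, T. Tsuchiya, H. Bao, T. Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. 2025.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.
- P. Shivaswamy, T. Joachims. Coactive learning. JAIR, 2015.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automat. Control, 1997.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
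- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- K. Zhang, H. Niu, L. Shi, D. Li, G. Qu, Z. Deng. Ask to learn: query-based collaborative reinforcement learning. arXiv:2610.27606, 2026.

## Appendix A. Full Algorithms and Auxiliary Definitions

Set
$$
D=dL,\qquad R=2\sqrt D,\qquad \eta=10^{-6},\qquad \kappa=\frac{\eta}{H^2L},\qquad \kappa_h=\kappa\Bigl(1+\frac hH\Bigr)\quad(0\le h\le H).
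$$
Then $L\ge1$, $R\ge2$ and $K_0=\lceil100D^2/\kappa\rceil$.

### A.1 Algorithm 1: regret minimization with budget $K$

Put $\lambda=\sqrt{T/K}\ge1$ and $\mu_h=(\kappa_{h-1}+\kappa_h)/(4\lambda)$, so that $\kappa/(2\lambda)\le\mu_h\le\kappa/\lambda$. Start from $c=0$ and $P=I$. Each episode has four stages.

**Stage 1: Act.** At state $s_h$, choose $a_h$ by (1), and let $r_h$ be the resulting reward. Write
$$
\phi_h=\phi(s_h,a_h),\qquad \phi_h^\star=\phi(s_h,\pi^\star(s_h)),\qquad v_h=\max_a\langle\phi(s_h,a),c\rangle,
$$
and let $\sigma_h$ and $\sigma_h^\star$ be the $P^{-1}$-norms of $\phi_h$ and $\phi_h^\star$. These quantities are zero for $h=0$, for $h=H+1$, and for layers before the initial state.

**Stage 2: Ask.** While at $s_h$, use a fresh coin to query the expert with probability
$$
p_h=\min\left\{1,\ \frac1H\Bigl(\frac1{8\lambda^2}+D\sigma_{h-1}^2+\frac{\sigma_h^2}{D}\Bigr)\right\}.
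$$
Let $I_h$ indicate a query. The answer does not change the actions in the current episode.

**Stage 3: Update.** Let $\zeta_h=r_h+v_{h+1}-\langle\phi_h,c\rangle$ and $g_h=v_h-\langle\phi_h^\star,c\rangle$. Form
$$
A=\sum_{h=1}^H\Bigl[2\kappa_h\phi_h\phi_h^\top-\frac{I_h}{p_h}\kappa_{h-1}\bigl(\phi_{h-1}\phi_h^{\star\top}+\phi_h^\star\phi_{h-1}^\top\bigr)\Bigr],
$$
$$
b=\sum_{h=1}^H\Bigl[\kappa_h\zeta_h\phi_h+\frac{I_h}{p_h}\bigl(\mu_h(\phi_h^\star-\phi_h)-\kappa_{h-1}g_h\phi_{h-1}\bigr)\Bigr].
$$
The expert's action is needed only when $I_h=1$. Set $P^+=P+A$ and $c^+=c+(P^+)^{-1}b$.

**Stage 4: Stabilize.** Let $\Pi$ be the orthogonal projector onto the eigenspaces of $P^+$ with eigenvalue below $1/2$. The new matrix is $P=P^++\Pi$. The new $c$ is the projection of $P^{-1}P^+c^+$ onto the Euclidean unit ball in the norm $\|\cdot\|_P$.

### A.2 Algorithm 2: policy identification with budget $K$

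Keep a copy of Algorithm 1 with budget $K_0$, so that $\lambda=\sqrt{T/K_0}$. Put
$$
\Lambda=R\Bigl(\sqrt{16THD/\kappa}+R\sqrt{TK_0}\Bigr),\qquad\alpha=\frac K{8\Lambda}.
$$
Start the student from $\vartheta=0$ and $W=I$. In episode $t$:

1. Let $\theta_t$ be the $W$-norm projection of $\vartheta$ onto $\mathcal C_t=\{\theta:\|\theta\|_2\le1,\ \|\theta-c\|_P\le R\}$. Set $\vartheta=\theta_t$, and let $\pi_t$ be greedy for $\theta_t$.
2. Draw a uniform layer in $\{1,\dots,H\}$ and follow $\pi_t$ until reaching a state $s$ in that layer. Let $\widehat\sigma_t$ be the width of the action that Algorithm 1 would choose at $s$. Define
$$
\omega_t=\min\{1,R(\widehat\sigma_t+R/\lambda)\},\qquad z_t=\frac{\phi(s,\pi^\star(s))-\phi(s,\pi_t(s))}{4\omega_t}.
$$
3. With probability $p'_t=\min\{1,\alpha\omega_t\}$, query at $s$, set $W\leftarrow W+z_tz_t^\top$, and then set $\vartheta\leftarrow\theta_t+W^{-1}z_t$.
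4. Let Algorithm 1 play the rest of the episode, with $s$ as its initial state.

Return $\pi_t$ for a uniform $t\in\{1,\dots,T\}$.

Either algorithm *gives up* if a query would exceed its budget or if $P^+$ is not positive definite. It then makes no more queries, and its actions and output are arbitrary.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 4.1

It suffices to treat $H=1$, since we can append layers with zero features and rewards.

**The instances.** Let
$$
m=\lceil16\log(528K)\rceil,\qquad k=\lfloor(d-1)/m\rfloor,\qquad q=16\lceil K/k\rceil,\qquad n=16(q+1).
$$
For large $C_0$ we have $d\ge528$, $1\le k\le d/16$ and $k=\Omega(\bar d)$. Since $k\le K$, we also have $kn\le528K\le T$.

There are unit vectors $\psi_1,\dots,\psi_n\in\mathbb R^m$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, independent uniform points of $\{\pm m^{-1/2}\}^m$ fail with probability at most $\binom n2e^{-m/8}<1$.

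Let $N\ge1$ be an integer chosen below, and put $\gamma=1/(32\sqrt N)$. States $(i,s)\in[k]\times[n]$ are drawn uniformly, and we call $i$ the block. Action $0$ is safe and action $1$ is risky. Draw $J\in[k]^n{}^{\!}$'s counterpart, a secret $J=(J_1,\dots,J_k)$, uniformly from $[n]^k$. With $\mathbf e_i$ the standard basis of $\mathbb R^k$, and padding with zeros to dimension $d$, set
$$
\phi((i,s),0)=\tfrac1{\sqrt2}(1,0),\qquad
\phi((i,s),1)=\tfrac1{\sqrt2}\bigl(1-\tfrac32\gamma,\ \mathbf e_i\otimes\psi_s\bigr),
$$
$$
\theta^\star=\sqrt2\Bigl(\tfrac12,\ \gamma\sum_i\mathbf e_i\otimes\psi_{J_i}\Bigr).
$$
The norm conditions hold if $k\gamma^2\le1/4$. Rewards are Bernoulli. The safe mean is $1/2$, and the risky mean is
$$
\tfrac12+\gamma\bigl(\langle\psi_s,\psi_{J_i}\rangle-\tfrac34\bigr)\in[\tfrac14,\tfrac34].
$$
Thus the risky action is optimal exactly when $s=J_i$, and every wrong action costs at least $\gamma/4$.

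**The secret of a block stays hidden.** Fix $i$. Cut the run just before the $(q+1)$st query in block $i$ or the $(N+1)$st risky action in block $i$, whichever comes first. Include the learner's random seed in the transcript. We claim that every function $\widehat J\in[n]\cup\{\bot\}$ of the cut transcript satisfies
$$
\Pr(\widehat J=J_i)\le1/8.\tag{4}
$$

Condition on the other coordinates of $J$, and let $\mathbb P_j$ be the law with $J_i=j$. Let $\mathbb P_0$ be the law under which, in block $i$, all risky means equal $\frac12-\frac34\gamma$ and the expert always answers $0$. Let $B_j$ be the event that $\widehat J=j$ or the cut transcript contains a query at $(i,j)$. At most $q+1$ of these events occur together, so $\sum_j\mathbb P_0(B_j)\le n/16$.

The event $B_j$ is determined by the transcript cut additionally at the first query to $(i,j)$, before the answer. On this shorter transcript, the expert's answers agree under $\mathbb P_0$ and $\mathbb P_j$. At most $N$ rewards have different laws, and each contributes at most $\frac{16}3\gamma^2$ to the KL divergence. The chain rule and Pinsker's inequality give
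$$
\mathbb P_j(B_j)\le\mathbb P_0(B_j)+\sqrt{8N\gamma^2/3}\le\mathbb P_0(B_j)+1/16.
$$
Averaging over $j$ proves (4).

By Markov's inequality, block $i$ receives more than $q$ queries with probability at most $1/16$, on average over $i$.

**Regret.** Take $N=\lfloor T/(kn)\rfloor\ge T/(1056K)$. Then $k\gamma^2\le2kK/T\le2k/d\le1/4$. Let $\widehat J$ be the index $s$, if there is one, such that the cut transcript has more than $N/2$ risky actions at $(i,s)$.

Suppose that $\widehat J\ne J_i$, that block $i$ receives at most $q$ queries, and that $(i,J_i)$ is visited at least $N$ times. If the run is cut, it contains at least $N/2$ wrong risky actions in block $i$. Otherwise it contains at least $N/2$ safe actions at $(i,J_i)$. In both cases, block $i$ contributes at least $\gamma N/8$ to the regret.

A binomial variable is at least the floor of its mean with probability at least $1/2$. The three conditions therefore hold with probability at least $\frac12-\frac18-\frac1{16}\ge\frac14$, on average over $i$. Hence
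$$
\mathbb E\,\mathrm{Reg}\ge\frac{k\gamma N}{32}=\frac{k\sqrt N}{1024}=\Omega\bigl(\bar d\sqrt{T/K}\bigr).
$$
The bound holds on average over $J$, and so for some $J$.

**Final error.** Take $N=16\lceil T/k\rceil\le32T/k$. Since $T\ge d^2$, we have $k\gamma^2\le k^2/T\le1/4$. By Markov's inequality, the run is cut with probability at most $1/8$, on average over $i$. Let $\widehat J=s$ if the run is not cut and $(i,s)$ is the only state of block $i$ at which $\widehat\pi$ is risky with probability above $1/2$. Otherwise let $\widehat J=\bot$.

If the run is not cut and $\widehat J\ne J_i$, block $i$ contributes at least $\gamma/(8kn)$ to the error. By (4),
$$
\mathbb E\,\mathrm{Err}(\widehat\pi)\ge\frac34\cdot\frac{\gamma}{8n}=\Omega\Bigl(\frac{\bar d^{3/2}}{K\sqrt T}\Bigr).
$$

For the remaining term, use two states. The first has zero features and rewards. The second has probability $1/(2T)$ and two orthonormal action features, and $\theta^\star$ is a uniformly random one of them. With probability at least $1/2$, the second state is never visited, so the expected error is at least $1/(8T)$. The larger of the two bounds is at least half their sum. ∎

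### B.2 Proof of Lemma 4.2

Write $\sigma=\sigma(s,a)$ and $\sigma'=\sigma(s,a')$. Rule (1) gives $-\langle z,c\rangle\ge\lambda(\sigma'^2-\sigma^2)$, which is (2). Since $\langle z,\theta\rangle\ge0$, inequality (2) and Cauchy–Schwarz give
$$
\lambda(\sigma'^2-\sigma^2)\le\|\theta-c\|_P\,(\sigma'+\sigma).
$$
Dividing by $\sigma'+\sigma$ gives (3). If this sum is zero, (3) is immediate. ∎

### B.3 Proof of Theorem 6.1

We analyze the algorithm without its query cap, and show at the end that the cap is not exceeded. Define
$$
\Psi(c,P)=\tfrac12\|\theta^\star-c\|_P^2+\tfrac12(D-\log\det P).
$$

Steps 1–4 concern a single episode, conditionally on everything up to its initial state. Write $\Delta=\theta^\star-c$, and assume
$$
P\succeq I/2,\qquad\|c\|_2\le1,\qquad\|\Delta\|_P\le R.\tag{5}
$$
All widths are then at most $\sqrt2$. Let $\rho_h=\rho(s_h,a_h)$, $e_h=\langle\phi_h,\Delta\rangle$ and $e_h^\star=\langle\phi_h^\star,\Delta\rangle$. Terms for unvisited layers are zero. Put
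$$
S=\sum_h(\sigma_h^2+\sigma_h^{\star2}),\qquad
G=\frac{\kappa}{2\lambda}\sum_h\rho_h+\frac{\kappa S}{4H},
$$
$$
M=P^{-1/2}AP^{-1/2},\qquad
F=\tfrac12\Delta^\top A\Delta-\langle b,\Delta\rangle-\tfrac12\operatorname{tr}M .
$$
Here $F$ is the first-order change in $\Psi$. Since $\rho_h\le1$ and $S\le4H$, we have $0\le G\le2\eta$.

The actions do not depend on this episode's coins. Given the trajectory, the $I_h$ are therefore independent with means $p_h$. Write $\mathbb E_I$ for the expectation over them.

**Step 1: The imbalance cancels.** Let $\xi_h=r_h+V^\star(s_{h+1})-Q^\star(s_h,a_h)$. It has mean zero given the trajectory up to $(s_h,a_h)$. Because $V^\star(s_{h+1})=\langle\phi_{h+1}^\star,\theta^\star\rangle$, the definitions give
$$
e_h-e_{h+1}^\star+g_{h+1}-\zeta_h=-\xi_h,
$$
where $e_{H+1}^\star=g_{H+1}=0$. Shifting the index in the terms that contain $\phi_{h-1}$, we obtain
$$
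\mathbb E_I\bigl[\tfrac12\Delta^\top A\Delta-\langle b,\Delta\rangle\bigr]
=-\sum_h\kappa_he_h\xi_h-\sum_h\mu_h(e_h^\star-e_h).
$$
By (2) with $\theta=\theta^\star$,
$$
e_h^\star-e_h\ge\rho_h+\lambda(\sigma_h^{\star2}-\sigma_h^2).
$$
Also, $\phi_{h-1}^\top P^{-1}\phi_h^\star\le\frac12(\sigma_{h-1}^2+\sigma_h^{\star2})$, so
$$
\tfrac12\mathbb E_I\operatorname{tr}M\ge\tfrac12\sum_h\bigl(\kappa_h\sigma_h^2-\kappa_{h-1}\sigma_h^{\star2}\bigr).
$$
The step sizes satisfy
$$
\frac{\kappa_h}2-\lambda\mu_h=\lambda\mu_h-\frac{\kappa_{h-1}}2=\frac\kappa{4H}.
$$
Combining these displays with $\mu_h\ge\kappa/(2\lambda)$ gives $\mathbb E_IF\le-G-\sum_h\kappa_he_h\xi_h$. Hence
$$
\mathbb EF\le-\mathbb EG.\tag{6}
$$

**Step 2: The size of the update.** Define
$$
w_h=\min\{1,R(\sigma_h+\sigma_h^\star)\},\qquad
m_h=\sigma_{h-1}w_h+\frac{\sigma_h+\sigma_h^\star}\lambda,\qquad
u=\kappa\sum_h\Bigl(\sigma_h+\frac{I_h}{p_h}m_h\Bigr).
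$$
Let $\bar\phi$ be the feature of an action at $s_h$ that is greedy for $c$. By (3) with $\theta=c$, its width is at most $\sigma_h$. Optimality of the expert gives
$$
0\le g_h\le\langle\phi_h^\star-\bar\phi,\Delta\rangle\le R(\sigma_h+\sigma_h^\star).
$$
Together with (5), this shows that
$$
\max\{g_h,\ |e_h^\star|,\ \sigma_h^\star\}\le2w_h,\qquad|e_h|\le\min\{2,R\sigma_h\},\qquad|\zeta_h|\le3.
$$
Let $\|\cdot\|_*$ be the nuclear norm. The triangle inequality, with $\kappa_h\le2\kappa$ and $\mu_h\le\kappa/\lambda$, gives
$$
\|M\|_*\le8u,\qquad\|b\|_{P^{-1}}\le6u,\qquad\bigl|\tfrac12\Delta^\top A\Delta\bigr|\le4Ru,\qquad|F|\le14Ru.\tag{7}
$$

**Step 3: The effect of sampling.** By (3), $\sigma_h+\sigma_h^\star\le2\sigma_h+R/\lambda$. If $p_h<1$, the AM–GM inequality gives
$$
Hp_h\ge\max\Bigl\{2\sigma_{h-1}\sigma_h,\ \frac{R\sigma_{h-1}}{\sqrt8\,\lambda},\ \frac{\sqrt2\,\sigma_h}{R\lambda},\ \frac1{8\lambda^2}\Bigr\}.
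$$
It follows that
$$
\sigma_{h-1}(\sigma_h+\sigma_h^\star)\le4Hp_h,\qquad\frac{\sigma_h+\sigma_h^\star}\lambda\le10RHp_h.
$$
Both inequalities also hold when $p_h=1$, because widths are at most $\sqrt2$. Thus $m_h\le14RHp_h$, and for every outcome of the coins,
$$
u\le15\kappa H^2R=\frac{15\eta R}L,\qquad\|M\|_{\rm op}\le8\kappa H+16\kappa H^2\le\frac12.\tag{8}
$$

For the second moment, note first that
$$
\sum_h(\sigma_h+m_h)\le\sum_h(3\sigma_h+\sigma_h^\star)\le\sqrt{10HS}.
$$
If $p_h<1$, then $R^2\sigma_{h-1}^2\le4Hp_h$ and $\lambda^{-2}\le8Hp_h$, so $m_h^2\le48Hp_h(\sigma_h^2+\sigma_h^{\star2})$. Steps with $p_h=1$ contribute no variance. Therefore
$$
\mathbb E_Iu^2\le58\kappa^2HS\le\frac{232\,\eta}L\,G.\tag{9}
$$

**Step 4: An exponential moment.** By (8), $P^+\succeq P/2\succ0$. Expanding the square gives
$$
\Psi(c^+,P^+)-\Psi(c,P)=\tfrac12\Delta^\top A\Delta-\langle b,\Delta\rangle+\tfrac12b^\top(P^+)^{-1}b-\tfrac12\log\det(I+M).
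$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the right side is at most
$$
F+\|b\|_{P^{-1}}^2+\tfrac12\|M\|_*^2\le F+68u^2.
$$
Set $Z=F+68u^2+G/2$. Stage 4 does not increase $\Psi$ (Lemma C.1), so
$$
\Psi_{\rm new}-\Psi_{\rm old}+G/2\le Z.\tag{10}
$$

By (7) and (8), $|F+68u^2|\le15Ru\le900\eta d$. Thus $|Z|\le d$. By (6), (9) and $R^2=4dL$,
$$
\mathbb EZ\le\bigl(-\tfrac12+15776\,\eta\bigr)\mathbb EG,\qquad
\mathbb EZ^2\le450R^2\,\mathbb Eu^2+\tfrac12\mathbb EG^2\le417601\,\eta d\,\mathbb EG.
$$
As $\eta=10^{-6}$, we get $\mathbb EZ+\mathbb EZ^2/d\le0$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now yields
$$
\mathbb E\,e^{Z/d}\le1.\tag{11}
$$

**Step 5: All episodes.** Index the quantities above by the episode $t$. Let $\tau$ be the first $t$ with $\sum_{j\le t}Z_j\ge D$, and put $\tau=\infty$ if there is none. We check by induction that (5) holds in every episode $t\le\tau$.

Its first two conditions follow from Lemma C.1. Since $p_h\ge1/(8H\lambda^2)$, each update has
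$$
\|A\|_{\rm op}\le4\kappa H+32\kappa H^2\lambda^2\le T.
$$
Hence $\|P_t\|_{\rm op}\le1+T^2\le e^L$ for $t\le T+1$, and so $\Psi_t\ge\frac12\|\Delta_t\|_{P_t}^2\ge0$. On the other hand, $\Psi_1\le D$, so (10) gives $\Psi_t\le2D$ for $t\le\tau$. This proves the third condition.

By (11), $\exp(\sum_{j\le t\wedge\tau}Z_j/d)$ is a supermartingale. Hence $\Pr(\tau\le T)\le e^{-D/d}=e^{-L}$. On $\{\tau>T\}$, summing (10) gives $\sum_tG_t\le4D$, and therefore
$$
\mathrm{Reg}\le\frac{8\lambda D}\kappa,\qquad\sum_tS_t\le\frac{16HD}\kappa.\tag{12}
$$
The first inequality is the claimed regret bound.

**Step 6: The query count.** On $\{\tau>T\}$, (12) gives
$$
\sum_{t,h}p_{t,h}\le\frac K8+\frac{D\,\mathbf 1\{H>1\}+1/D}H\sum_tS_t
\le\frac K8+\frac{16\,(D^2\mathbf 1\{H>1\}+1)}\kappa.
$$
By Lemma C.2, outside a further event of probability $e^{-L}$, the number of queries is at most $K/4+65D^2/\kappa\le K$. If $H=1$, it is at most $K/4+33/\kappa$, so $K\ge100/\kappa=10^8L$ suffices.

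Thus, with probability at least $1-2e^{-L}\ge1-\delta$, the algorithm never gives up and (12) holds. ∎

### B.4 Proof of Theorem 6.3

Again remove the query caps. Section B.3 applies to the embedded copy of Algorithm 1, because it allows adaptive initial states in any layer. The event $\{\tau\ge t\}$ is determined before episode $t$, and it implies $\theta^\star\in\mathcal C_t$.

**The cost of one mistake.** Suppose that $\tau\ge t$, and let $s$ be the state at which the student hands over. Write
$$
\ell_t=\rho(s,\pi_t(s)),\qquad y_t=\langle z_t,\theta^\star-\theta_t\rangle.
$$
Since $\pi_t$ is greedy for $\theta_t$, we have $0\le\ell_t\le4\omega_ty_t$.

By (3), both $\pi^\star(s)$ and $\pi_t(s)$ have width at most $\widehat\sigma_t+R/\lambda$. Moreover, $\|\theta^\star-\theta_t\|_P\le2R$ and $\|\theta^\star-\theta_t\|_2\le2$. Cauchy–Schwarz in the two norms gives $y_t\le1$. Finally, $\omega_t\le(1+1/\alpha)p_t'$, so
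$$
\ell_t\le4(1+1/\alpha)\,p'_ty_t.\tag{13}
$$

**The student's progress.** Projection onto $\mathcal C_t$ does not increase the $W$-distance to $\theta^\star$. If the student queries, let $W'$ and $\vartheta'$ be the updated values. Then
$$
\begin{aligned}
\|\theta^\star-\vartheta'\|_{W'}^2
&=\|\theta^\star-\theta_t\|_W^2+y_t^2-2y_t+\|z_t\|_{W'^{-1}}^2\\
&\le\|\theta^\star-\theta_t\|_W^2-y_t+\log\frac{\det W'}{\det W}.
\end{aligned}
$$
The last line uses $y_t\in[0,1]$ and $\|z_t\|_{W'^{-1}}^2=1-\det W/\det W'$.

Since $\omega_t\ge T^{-1/2}$, we have $\|W\|_{\rm op}\le1+T^2$ and $\log\det W\le D$ throughout. The sum of $y_t$ over the student's queries with $t\le\tau$ is thus at most $1+D\le2D$. Taking expectations in (13),
$$
\mathbb E\sum_t\mathbf 1\{\tau\ge t\}\,\ell_t\le8D(1+1/\alpha).
$$

**Queries and error.** On $\{\tau>T\}$, (12) and Cauchy–Schwarz give $\sum_t\omega_t\le\Lambda$, so $\sum_tp'_t\le K/8$. By Lemma C.2, outside an event of probability $e^{-L}$, the student makes at most $K/4+L\le K/2$ queries. The embedded algorithm has budget $K_0\le K/2$. Altogether, with probability at least $1-3e^{-L}\ge1-1/T$, we have $\tau>T$ and no cap is exceeded.

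Telescoping the Bellman equation along $\pi_t$ gives
$$
\mathrm{Err}(\pi_t)=\mathbb E^{\pi_t}\sum_h\rho(s_h,\pi_t(s_h)).
$$
This equals $H$ times the conditional mean of $\ell_t$ given the earlier episodes. Every policy has error at most $1$, so
$$
\mathbb E\,\mathrm{Err}(\widehat\pi)\le\frac{8DH}T\Bigl(1+\frac{8\Lambda}K\Bigr)+\frac1T.
$$
Substituting $\Lambda=O(d^2H^{3/2}L^{5/2}\sqrt T)$ completes the proof. ∎

## Appendix C. Technical Lemmas

**Lemma C.1 (Stabilization).** *If $P^+\succ0$, the output $(c,P)$ of Stage 4 satisfies*
$$
P\succeq I/2,\qquad\|c\|_2\le1,\qquad\|P\|_{\rm op}\le\max\{\|P^+\|_{\rm op},3/2\},\qquad\Psi(c,P)\le\Psi(c^+,P^+).
$$

*Proof.* The first three claims follow from the construction. Let $c'=P^{-1}P^+c^+$. The nonnegative quadratic
$$
\theta\mapsto\|\theta-c^+\|_{P^+}^2+\|\Pi\theta\|_2^2
$$
has Hessian $2P$ and minimizer $c'$, so it is at least $\|\theta-c'\|_P^2$. If $\Pi=0$, then $(c',P)=(c^+,P^+)$. Otherwise, the squared distance to $\theta^\star$ grows by at most $1$, while $\log\det$ grows by at least $\log3>1$. In both cases $\Psi(c',P)\le\Psi(c^+,P^+)$. Projection onto a convex set containing $\theta^\star$ does not increase the distance. ∎

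**Lemma C.2 (Counting queries).** *Let $I_1,\dots,I_n$ be adapted Bernoulli variables with conditional means $p_1,\dots,p_n$. With probability at least $1-e^{-L}$,*
$$
\sum_jI_j\le2\sum_jp_j+L.
$$

*Proof.* The conditional mean of $e^{I_j}$ is $1+(e-1)p_j\le e^{2p_j}$. Hence $\exp(\sum_j(I_j-2p_j))$ has expectation at most $1$, and Markov's inequality gives the claim. ∎
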